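# How Much Is the Waiting Tax Worth? Blockchain Fee Competition above a Storage Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fee and Waiting Tax (FWT) mechanism of Liu et al. covers the storage costs of a blockchain and reaches the social optimum, but its designer must know the users' utilities and impatience. We ask what is lost if the designer keeps only the storage fee floor and lets users add any tip. We work in their queueing model, with one transaction per block, linear waiting costs, and $N\ge2$ users who each generate at most a $1/N$ share of capacity. We allow concave utilities, unequal impatience, and independent private types from finite sets. We show that a user never splits his traffic across tips and that a mixed equilibrium exists. Under complete information, no pure equilibrium exists once two users would transact on an empty chain. Nevertheless, every equilibrium achieves at least $(N-1)/(2N)$ of the optimal welfare, and no guarantee above $(N+1)/(2N)$ holds. With common impatience and complete information, the relative loss is at most $\mathcal H+9/N$, where $\mathcal H$ is the Herfindahl index of the optimal traffic. The order $\mathcal H$ cannot be improved.

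## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$, $M$ | Numbers of users and miners |
| $C_s$, $\bar s$ | One miner's storage cost per byte; mean transaction size |
| $U_n$, $\gamma_n$ | User $n$'s utility net of the floor; his impatience |
| $b$, $x$ | Tip per transaction; transaction generation rate |
| $\lambda_n$, $\Lambda$ | Traffic of user $n$ and of all users, as measures over tips |
| $Q(X)$ | Mean pool size $X/(1-X)$ at load $X$ |
| $\ell_n$, $X$, $\mathcal H$ | Optimal rates, their sum, and their Herfindahl index |
| $sw$, $sw^*$ | Equilibrium and optimal social welfare |

## I. Introduction

A blockchain transaction harms two groups. All miners must store it, and other users must wait behind it. Liu, Fang, Cheung, Cai, and Huang [1] address each harm with its own instrument. A fee-per-byte of at least $MC_s$ pays for storage, and a waiting tax makes each user pay for the delay he causes.

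The two instruments need very different information. The floor $MC_s$ depends only on the miners. The optimal tax depends on the users' utilities, their impatience, and the number of users of each type. A protocol designer rarely knows these.

Fee competition might do the work of the tax. Hassin [2] showed that bidding for priority regulates a queue optimally when customers are infinitesimal. The users in [1], however, are not infinitesimal. Each controls a stream of transactions and may divide it among fee levels, of which [1] allows only two. This leads to two questions:

- (i) *How do such users behave when every fee above the storage floor is allowed?*
- (ii) *How much welfare is lost by then dropping the waiting tax?*

We call the resulting scheme the Floor and Tip (FT) mechanism. It covers storage costs by construction and uses no information about users. In the model of Section III, which keeps the rate cap and the queue of [1], we obtain the following answers.

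- *No splitting and no pure equilibrium:* Each best response uses a single tip, and a mixed equilibrium exists. Under complete information, a pure equilibrium exists exactly when at most one user would transact on an empty chain. With two such users, pure equilibria also disappear on every sufficiently fine fee grid.
- *The tax is worth at most a factor of about two:* Every equilibrium achieves at least $(N-1)/(2N)$ of the optimum. In some two-type instances of [1], every equilibrium achieves at most $(N+1)/(2N)+o(1)$ of it.
- *Concentration determines the loss:* With common impatience and complete information, the relative loss is at most $\mathcal H+9/N$. It can approach $\mathcal H/2-1/(2N)$ or more. We also prove versions for private types and unequal impatience.
- *A fixed menu is no substitute:* A finite fee menu and a per-transaction tax, both chosen without knowing the users, guarantee at most $4N/(N+1)^2$ of the optimum.

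Section II discusses earlier work, and Section III sets up the model. Sections IV and V treat the users' equilibria and the designer's guarantees. Section VI tests the sharpness of those guarantees, and Section VII concludes. The appendix contains all proofs.

## II. Literature Review

Two lines of work are close to ours. One has a queue with infinitesimal bidders. The other has large users but a different allocation rule.

### A. Bidding for Priority in Queues

Kleinrock [3] introduced payments for queue position. Hassin [2] proved that, with identical exponential service demands, bidding induces the optimal arrival process and service order. Afèche and Mendelson [4] treated more general delay costs. Huberman et al. [5] and Seo and Kim [6] applied priority bidding to blockchains. Chamberlain and Starobinski [7] bounded the price of anarchy of a two-class preemptive queue with a fixed arrival rate.

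In all these models a single bidder does not affect the load. Our Theorem 4 extends the efficiency conclusion of [2] to finitely many large users, with an explicit error that holds in every equilibrium and at every load.

### B. Mechanisms with Large Users

Marbach [8] let users buy packet priorities in a bandwidth allocation model, where the equilibrium is unique. Capponi et al. [9] derived symmetric equilibria for traders who choose a volume and a priority fee under linear price impact. Anderson et al. [10] found mixtures over flat bids in discriminatory auctions, a phenomenon akin to our Theorems 1 and 2.

Moulin [11] showed that the surplus guarantees of average and serial cost sharing vanish as the number of users grows. Johari et al. [12] obtained the constant $4\sqrt2-5$ for pure equilibria of a mechanism that prices at a known marginal cost. Here the congestion cost is private, and pure equilibria generally do not exist.

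Our welfare proofs use the deviation method of Syrgkanis and Tardos [13] and the revenue-covering idea of Hartline et al. [14]. The new difficulty is that delay is unbounded near capacity, so the mean load does not determine the mean delay. Our existence proof follows the approach of Dasgupta and Maskin [15] and Reny [16]. The floor-plus-tip format is familiar from EIP-1559 [17], although our floor is fixed and is paid to miners.

## III. System Model

We keep the three stages of [1] and change the designer's move in Stage I.

### A. FT Mechanism and Miners

In Stage I, the designer permits every fee-per-byte $\rho\ge MC_s$ and levies no tax. The *tip* of a transaction is $b=\bar s(\rho-MC_s)\ge0$. The sufficient fee condition of [1] therefore always holds. As in [1], there are no side contracts.

In Stage III, blocks arrive as a Poisson process and hold one transaction each. We choose the time unit so that the block rate is $\mu=1$. We take the miners' equilibrium from [1, Theorem 1]: they select the oldest transaction with the highest fee-per-byte, provided that this fee is at least $C_s$. The pool is thus a preemptive priority M/M/1 queue.

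### B. Users

There are $N\ge2$ users. User $n$ has a private type $\tau_n=(U_n,\gamma_n)$. Types are independent, and each has a commonly known distribution with finite support. *Complete information* means that each user has only one possible type.

The function $U_n$ is the utility of a transaction rate, net of the floor payment. It is concave and Lipschitz on $[0,1/N]$, with $U_n(0)=0$. The impatience is $\gamma_n>0$. The *two-type model* of [1] has complete information, a common $\gamma$, and
$$U_n(x)=(R_n-M\bar sC_s)x,$$
where $R_n=R_H$ for $N_H\ge1$ users and $R_n=R_L\le R_H$ for the rest.

In Stage II, user $n$ chooses a Borel measure $\lambda_n$ on $[0,\infty)$, which gives his Poisson rates over tips. His total rate $x_n=|\lambda_n|$ obeys the cap of [1], namely $x_n\le1/N$. A *single-tip action* $(b,x)$ is the measure $x\delta_b$.

Let $\Lambda=\sum_n\lambda_n$ and $\Lambda_{-n}=\Lambda-\lambda_n$. The mean waiting time at tip $b$ is
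$$w_\Lambda(b)=\frac1{\big(1-\Lambda(b,\infty)\big)\big(1-\Lambda[b,\infty)\big)}\in[1,\infty].\tag{1}$$
For two fee levels, this agrees with [1, Eq. (14a)]. User $n$'s payoff is
$$U_n(x_n)-\int\big(b+\gamma_nw_\Lambda(b)\big)\,\lambda_n(db).\tag{2}$$

Put $Q(X)=X/(1-X)$. The quantity $w_\Lambda(b)$ is the average of $Q'$ between $\Lambda(b,\infty)$ and $\Lambda[b,\infty)$. Integrating gives the conservation law
$$\int w_\Lambda\,d\Lambda=Q(|\Lambda|).\tag{3}$$

An *equilibrium* is a Bayes–Nash equilibrium of this game, possibly mixed. Each user accounts for the effect of his own traffic on the queue. Users randomize independently and once, and the queue then runs in steady state. Randomizing over tips is therefore different from splitting traffic across tips.

### C. Social Welfare

As in [1], welfare is the sum of the users' and miners' payoffs. The floor cancels the storage cost and tips are transfers, so
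$$sw=\mathbb E\sum_n\Big[U_n(x_n)-\gamma_n\int w_\Lambda\,d\lambda_n\Big].$$
For a type profile $\tau$, let $sw^*(\tau)$ be the maximum of the sum over all action profiles. No choice of fees and taxes can exceed it.

**Lemma 1 (Social Optimum).** *Fix $\tau$ and label the users so that $\gamma_1\ge\dots\ge\gamma_N$. There are optimal rates $\ell_n\le1/N$, with partial sums $X_n=\ell_1+\dots+\ell_n$ and total $X=X_N<1$, such that*
$$sw^*(\tau)=\sum_n\Big[U_n(\ell_n)-\gamma_n\int_{X_{n-1}}^{X_n}\frac{dt}{(1-t)^2}\Big]\ge\frac{\gamma_NX^2}{(1-X)^2}.\tag{4}$$

The order of service here is the classical $c\mu$ rule. For any choice of optimal rates, we define the Herfindahl index $\mathcal H=\sum_n(\ell_n/X)^2$, with $\mathcal H=0$ if $X=0$. We also put $\Gamma=\gamma_1/\gamma_N$.

## IV. Stage II: Equilibria of Users

We first describe best responses and then settle existence.

### A. Best Responses

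**Theorem 1 (No Splitting).** *Fix any strategies of the other users. Every action with finite payoff that is not single-tip is strictly worse than some single-tip action with the same rate. The tip can be chosen in any Borel set that carries the original action.*

The reason is the conservation law. At a fixed rate, a user shortens his own delay only by lengthening the delay of others. Their delay is convex in the traffic that overtakes them, so he does best at an extreme point.

### B. Existence of Equilibria

Call user $n$ *viable* if $U_n'(0)>\gamma_n$, that is, if he would transact on an empty chain. In the units of [1], this reads $R_n>M\bar sC_s+\gamma/\mu$.

**Theorem 2 (Users' Equilibria).**

1. *An equilibrium exists. In every equilibrium, all actions are almost surely single-tip.*
2. *Under complete information, a pure equilibrium exists if and only if at most one user is viable.*
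3. *Under complete information with at least two viable users, there is $\delta_0>0$ such that no pure equilibrium exists when tips are restricted to $\{0,\delta,2\delta,\dots\}$ with $0<\delta<\delta_0$.*

The equilibria described in [1, Theorem 2], where all users settle on one fee, thus have no counterpart on fine menus. A user who shares a tip wants to raise it slightly. A user alone at a positive tip wants to lower it.

## V. Stage I: Welfare of the FT Mechanism

Since equilibria are generally mixed, the load ahead of a user is random. We first control this randomness and then state the guarantees.

### A. A Payoff Guarantee for Each User

Fix an equilibrium. Let $u_n(\tau_n)\ge0$ be the expected payoff of type $\tau_n$, and let $T$ be the expected total tip revenue. Then $sw=\mathbb E\sum_nu_n(\tau_n)+T$. Define
$$\beta(m)=\inf\{b\ge0:\ \mathbb E\Lambda(b,\infty)\le m\}.$$
This is the tip needed to have mean load at most $m$ ahead. By Fubini's theorem, $\int_0^\infty\beta(m)\,dm=T$.

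For $0\le x<1/N$ and $0<p<1$, let $B\sim\mathrm{Bin}(N-1,p)$ and define
$$\phi_x(p)=\mathbb E\,\frac1{(1-B/N)(1-B/N-x)}.$$

**Lemma 2 (Deviation Bound).** *For every user, every type, and all such $x$ and $p$,*
$$u_n(\tau_n)\ge U_n(x)-x\,\beta\big(\tfrac{N-1}Np\big)-\gamma_nx\,\phi_x(p).\tag{5}$$

In the worst case, each rival is either absent or ahead at his full rate. The next lemma compares this case with a deterministic load.

**Lemma 3 (Binomial Delay).**

1. *For $0\le x<1/N$ and $0<p<1$,*
$$\phi_x(p)\le\frac1{1-x}\Big[\frac1{(1-p)^2}+\frac{8p}{(N+1)(1-p)^3}\Big]+\frac{N^2p^{N-1}}{1-Nx}.\tag{6}$$
2. *Let $\theta=\frac{N-1}{2N}$, $0<\ell\le1/N$, and $0\le a<1-\ell$. Then*
$$\int_a^{a+\ell}\phi_{\theta\ell}(t/2)\,dt\le\int_a^{a+\ell}\frac{dt}{(1-t)^2}.\tag{7}$$

### B. Guarantees for All Equilibria

**Theorem 3 (Welfare Guarantee).** *Every equilibrium of the FT mechanism satisfies*
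$$sw\ge\frac{N-1}{2N}\,\mathbb E\,sw^*(\tau).$$

Hence even a fully informed designer gains at most a factor $2N/(N-1)$ from a waiting tax. The gain is much smaller when no user dominates the optimal traffic.

**Theorem 4 (Loss and Concentration).** *Every equilibrium satisfies*
$$sw\ge\mathbb E\Big[\Big(1-\Gamma\mathcal H-\frac{2\ln N+6}N\Big)sw^*(\tau)\Big].\tag{8}$$
*If all types have the same impatience, then*
$$sw\ge\mathbb E\Big[\Big(1-(1-X)\mathcal H-\frac9N\Big)sw^*(\tau)\Big].\tag{9}$$

**Corollary 1.** *In the two-type model with $sw^*>0$, every equilibrium satisfies*
$$1-\frac{sw}{sw^*}\le\min\Big\{\frac1{N_H},\ \frac{1-X}{NX}\Big\}+\frac9N.$$

The first bound does not depend on $R_H$, $R_L$, $\gamma$, or $\mu$. It therefore holds uniformly as the chain approaches saturation.

## VI. Performance Evaluations

We now show that the guarantees are nearly sharp, compare them with a fixed FWT mechanism, and evaluate them at Ethereum's scale.

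### A. Tightness

**Theorem 5 (Tightness).** *Fix $N$ and $1\le N_H<N$. Consider the two-type model with $\gamma=1$ and*
$$R_H-M\bar sC_s=1+2\varepsilon,\qquad R_L-M\bar sC_s=1+\Big(2-\frac1{N_H}\Big)\varepsilon.$$
*For small $\varepsilon>0$, the symmetric optimum has $\mathcal H=1/N_H$. As $\varepsilon\downarrow0$, uniformly over equilibria,*
$$\frac{sw}{sw^*}\le1-\frac{\mathcal H}2+\frac1{2N}+o(1).$$

For $N_H=1$, the limit of the right side is $(N+1)/(2N)$. The worst-case efficiency of FT is therefore within $1/(2N)$ of $1/2$, and the price of anarchy tends to $2$. The rates implemented in [1, Theorem 3] are optimal in these instances, so an informed tax recovers the entire loss.

### B. Comparison with a Fixed FWT Mechanism

**Proposition 1.** *Fix a finite menu of fees-per-byte, each at least $C_s$, and a per-transaction tax that is paid to the other users. Over complete-information instances with identical users and linear utilities, the infimum of $sw/sw^*$ over equilibria is at most $4N/(N+1)^2$.*

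Sufficiently impatient users all buy the top fee. The queue then becomes first-come-first-served, and welfare collapses as under average cost sharing [11].

### C. Ethereum Parameters

In its original units, [1] uses $\mu=15$, $M\bar sC_s=7.5\times10^{-4}$, $R_H=2R_L=1.8\times10^{-3}$, $\gamma=5\times10^{-5}$, and $N\ge153{,}000$. Since $X<1$, some user is below his cap at the optimum. His first-order condition gives
$$\frac{\gamma}{\mu(1-X)^2}\ge R_L-M\bar sC_s,$$
so $X>0.85$. By Corollary 1, every FT equilibrium loses less than $10/N<0.007\%$ of the optimum.

This is consistent with the gains reported in [1], which are measured against a protocol without the storage floor. In this model, a floor with free tips captures almost all of the attainable welfare.

## VII. Conclusion

We studied the fee game of [1] with free tips above the storage floor and no waiting tax. Users never split their traffic, and under complete information competition between viable users rules out pure equilibria. Yet every equilibrium retains at least $(N-1)/(2N)$ of the optimum. With common impatience, the worst-case loss has the order of the Herfindahl index of the optimal traffic.

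We have not determined the exact worst-case efficiency for fixed $N$, which lies between $(N-1)/(2N)$ and $(N+1)/(2N)$. Our proofs use the rate cap and independence across users. Removing either is left open.

## Appendix

### A. Proof of Theorem 1

Let $\lambda=x\pi$, where $x>0$ and the probability measure $\pi$ is not a point mass. Let $Y$ be the random traffic of the other users, and put $L(\lambda,Y)=\int w_{\lambda+Y}\,d\lambda$. A finite payoff implies that $\pi$ has a finite mean and that $\mathbb EL(\lambda,Y)<\infty$.

For $s<1$, the total load of $s\lambda+Y$ is below one. By (3),
$$L(s\lambda,Y)=Q(sx+|Y|)-\int w_{s\lambda+Y}\,dY.$$
The same identity holds with $x\delta_b$ in place of $\lambda$. Subtracting gives
$$L(s\lambda,Y)=\int L(sx\delta_b,Y)\,\pi(db)+\int G_s\,dY,$$
where
$$G_s(c)=\int w_{sx\delta_b+Y}(c)\,\pi(db)-w_{s\lambda+Y}(c).$$
The function $1/((1-u)(1-v))$ is strictly convex on $[0,1)^2$. Jensen's inequality in (1) gives $G_s\ge0$.

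Let $J=\{c:\pi[0,c]>0,\ \pi[c,\infty)>0\}$. This is an interval with $\pi(J)=1$. Fix $c\in J$. Since $w_{\lambda+Y}$ is nonincreasing, $L(\lambda,Y)<\infty$ implies $w_{\lambda+Y}(c)<\infty$. Moreover, the pair $(\mathbf 1\{b>c\},\mathbf 1\{b\ge c\})$ is not $\pi$-almost surely constant. Hence $G_s(c)\to G_1(c)\in(0,\infty]$ as $s\uparrow1$. Monotone convergence and Fatou's lemma yield, almost surely,
$$L(\lambda,Y)\ge\int L(x\delta_b,Y)\,\pi(db)+\int_JG_1\,dY.$$

If $Y(J)>0$ with positive probability, the $\pi$-average payoff of $(b,x)$ strictly exceeds the payoff of $\lambda$. Otherwise, $L(x\delta_b,Y)$ is almost surely constant over $b\in J$ and at most $L(\lambda,Y)$. Then every $b\in J$ below the mean of $\pi$ is strictly better. In both cases, the improving tips have positive $\pi$-measure. ∎

### B. Proof of Theorem 2

Choose $\bar b>0$ larger than the Lipschitz constants of all utilities, and put $A=[0,\bar b]\times[0,1/N]$. A positive rate at a tip of at least $\bar b$ gives a negative payoff.

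*Limit claim.* Let $A_j\subseteq A$ be sets such that every point of $A$ is a limit of points $a_j\in A_j$. Let $\sigma^j$ be an equilibrium of the game restricted to $A_j$, and suppose that $\sigma^j\to\sigma$ weakly. We claim that $\sigma$ is an equilibrium of the full game.

Let $v_n(\tau_n)$ be the supremum of a type's payoff against $\sigma$. Call $(b,x)\in A$ *regular* if $x<1/N$ and no other user's tip distribution under $\sigma$ has an atom at $b$. Raising the tip or lowering the rate never increases the waiting time. Together with Theorem 1, this shows that $v_n(\tau_n)$ is the supremum over regular actions.

Near a regular action, the payoff is bounded. It is also jointly continuous at $\sigma$-almost every profile of the others. Approximating that action from $A_j$ gives
$$\liminf_ju_n(\tau_n;\sigma^j)\ge v_n(\tau_n).$$

By (3), the sum of the payoffs weighted by $1/\gamma_n$ equals
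$$\sum_n\frac{U_n(x_n)-b_nx_n}{\gamma_n}-Q\Big(\sum_nx_n\Big).$$
This function is upper semicontinuous and bounded above on $A^N$. Consequently,
$$\mathbb E\sum_n\frac{v_n(\tau_n)}{\gamma_n}\le\limsup_j\mathbb E\sum_n\frac{u_n(\tau_n;\sigma^j)}{\gamma_n}\le\mathbb E\sum_n\frac{u_n(\tau_n;\sigma)}{\gamma_n}.$$
Since $u_n(\tau_n;\sigma)\le v_n(\tau_n)$ for every type, equality holds for every type. This proves the claim.

*Part 1.* Take finite grids $A_j$ with rates below $1/N$. Each restricted game has an equilibrium by Nash's theorem, and a subsequence converges weakly. The claim gives existence. The single-tip property follows from Theorem 1.

*Part 2.* Suppose that at most one user is viable. Let that user, if any, send his best stand-alone rate at tip zero, and let the others send nothing. This is an equilibrium, because a nonviable user cannot earn a positive payoff.

Conversely, consider a pure equilibrium. If two active users shared a tip, one could reduce his delay by a fixed amount with an arbitrarily small raise. Active users thus have distinct tips. A positive tip could then be lowered slightly without changing the delay. So at most one user is active, and he tips zero. If two users are viable, one of them is inactive. He gains by sending a small rate $x$ at a small positive tip, where his waiting time is $1/(1-x)$.

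*Part 3.* Suppose that pure equilibria exist for grid sizes $\delta_j\to0$. By Theorem 1 and the choice of $\bar b$, their actions can be represented in $A$. A subsequence converges to a pure profile. By the claim it is an equilibrium, contradicting Part 2. ∎

### C. Proofs of Lemmas 1–3

*Lemma 1.* Consider any action profile with rates $\ell_n$. Deleting traffic only decreases (1). By (3), the first $n$ users therefore satisfy $\sum_{i\le n}\int w_\Lambda\,d\lambda_i\ge Q(X_n)$. Equality holds for all $n$ when users have priority in the order $1,\dots,N$. With $\gamma_{N+1}=0$, summation by parts gives
$$sw^*=\max_{\ell}\Big[\sum_nU_n(\ell_n)-\sum_n(\gamma_n-\gamma_{n+1})Q(X_n)\Big].$$
The maximum is attained with $X<1$, and it equals the sum in (4).

Compare an optimal $\ell$ with $s\ell$, use $U_n(s\ell_n)\ge sU_n(\ell_n)$, and let $s\uparrow1$. This gives
$$\sum_nU_n(\ell_n)\ge\sum_n(\gamma_n-\gamma_{n+1})X_nQ'(X_n).$$
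Since $tQ'(t)-Q(t)=t^2/(1-t)^2\ge0$, the term $n=N$ yields the inequality in (4). ∎

*Lemma 2.* Let the user deviate to $(b,x)$ with $b>\beta(\frac{N-1}Np)$. Put $S=N\Lambda_{-n}[b,\infty)$. His waiting time is at most $g(S)$, where
$$g(s)=\frac{N^2}{(N-s)(N-s-Nx)}$$
is increasing and strictly convex on $[0,N-1]$.

The variable $S$ is independent of his type. It is a sum of $N-1$ independent $[0,1]$-valued variables, and $\mathbb ES\le(N-1)p$. By convexity, replacing each summand by a Bernoulli variable with the same mean does not decrease $\mathbb Eg(S)$.

We now use Hoeffding's theorem [18, Theorem 3]: among sums of a fixed number of independent Bernoulli variables with a fixed total mean, the binomial maximizes the expectation of any strictly convex function. Since $g$ is increasing, $\mathbb Eg(S)\le\phi_x(p)$. Letting $b\downarrow\beta(\frac{N-1}Np)$ proves (5). ∎

*Lemma 3, Part 1.* Put $\xi=Nx$ and $K=N-B$, so that $\phi_x(p)=\mathbb E[N^2/(K(K-\xi))]$. The event $K=1$ contributes the last term of (6). For $K\ge2$, we have $(1+\xi)/(K-\xi)\le8/(K+2)$, and hence
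$$\begin{aligned}\frac{(1-x)N^2}{K(K-\xi)}&=\frac{N(N+1)}{K(K+1)}+\frac{(1+\xi)NB}{K(K+1)(K-\xi)}\\&\le\frac{N(N+1)}{K(K+1)}+\frac{8NB}{K(K+1)(K+2)}.\end{aligned}$$

For $S\sim\mathrm{Bin}(m,r)$, shifting the binomial coefficients shows that
$$\mathbb E\frac1{(S+1)\cdots(S+j)}\le\frac1{(m+1)\cdots(m+j)\,r^j}.$$
Apply this to the first term with $K-1\sim\mathrm{Bin}(N-1,1-p)$. For the second term, use $\mathbb E[Bf(K)]=(N-1)p\,\mathbb Ef(1+S)$ with $S\sim\mathrm{Bin}(N-2,1-p)$. This gives (6).

*Lemma 3, Part 2.* Let $x=\theta\ell$. Newton's formula states that $\mathbb Ef(B)=\sum_k\binom{N-1}kp^k\Delta^kf(0)$. Apply it to $f(s)=1/(N-\xi-s)$, for which $\Delta^kf(0)=k!/\prod_{j=0}^k(N-\xi-j)$, and to the same function with $\xi=0$. Partial fractions then give
$$\phi_x(p)=\sum_{k=0}^{N-1}c_kp^k,\qquad c_k=\frac1x\Big[\prod_{j=0}^k\Big(1-\frac x{1-j/N}\Big)^{-1}-1\Big].$$
Each $c_k$ is nondecreasing in $x$ and in $1/N$.

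Put $e_k=c_k/((k+1)2^k)$ and $h_k=(a+\ell)^{k+1}-a^{k+1}$. Then $\ell h_k\le h_{k+1}$, and (7) becomes
$$\sum_{k=0}^{N-1}e_kh_k\le\sum_{k=0}^\infty h_k.\tag{10}$$
Direct calculation gives
$$e_0=\frac1{1-\theta\ell},\qquad e_1=\frac1{4(1-\theta\ell)}\Big(1+\frac1{\theta(2-\ell)}\Big).$$

**Case $N\ge4$.** Here $x\le3/32$, so
$$c_2\le\tfrac{32}3\big(\tfrac{32}{29}\cdot\tfrac87\cdot\tfrac{16}{13}-1\big)<6.$$
Thus $e_2\le1/2$. For $k\ge3$, use $x\le1/(2N)$ and $2i/(2i-1)\le(i+1)/i$ to get
$$c_k\le2N\Big[\prod_{i=N-k}^N\frac{i+1}i-1\Big]=\frac{2N(k+1)}{N-k}\le2(k+1)^2.$$
Thus $e_k\le1$.

The function $f(\ell)=\theta/(1-\theta\ell)+e_1$ is a power series in $\ell$ with nonnegative coefficients, so it is convex. Since $\theta\in[\frac14,\frac12]$, we have $f(0)=\theta+\frac14+\frac1{8\theta}\le1$. For $N\ge4$, we have $2N^4\le(N+1)^2(N-1)(2N-1)$, and therefore
$$f(1/N)=\frac{\frac32N^2-N+\frac{N^4}{(N-1)(2N-1)}}{2N^2-N+1}\le\frac{2N^2+\frac12}{2N^2-N+1}\le1+\frac1{2N}.$$
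By convexity, $f(\ell)\le1+\ell/2$ on $[0,1/N]$. It follows that
$$e_0h_0+e_1h_1\le h_0+f(\ell)h_1\le h_0+h_1+\tfrac12h_2.$$
Adding the terms with $k\ge2$ proves (10).

**Cases $N=2,3$.** Multiply (10) by $1-\theta\ell$. The right side becomes at least $h_0+(1-\theta)\sum_{m\ge1}h_m$. On the left, $h_0$ has coefficient one. Expand the other coefficients in powers of $\ell$ and use $\ell^jh_k\le h_{k+j}$.

For $N=2$,
$$(1-\theta\ell)e_1=\tfrac34+\sum_{j\ge1}2^{-j-1}\ell^j.$$
So each $h_m$ with $m\ge1$ receives at most $3/4=1-\theta$.

For $N=3$,
$$(1-\theta\ell)e_1=\tfrac58+\tfrac38\sum_{j\ge1}2^{-j}\ell^j,\qquad(1-\theta\ell)e_2=\tfrac{11}{24}+\sum_{j\ge1}\big(\tfrac12-2^{-j-3}\big)\ell^j.$$
So $h_1$ receives $5/8$, $h_2$ receives $31/48$, and each later $h_m$ receives at most $19/32$. All are below $2/3=1-\theta$. ∎

### D. Proofs of Theorems 3 and 4 and Corollary 1

Fix a type profile $\tau$ and put $V=\sum_nu_n(\tau_n)+T\ge0$. Since $sw=\mathbb EV$, it suffices to bound $V$. We may assume $X>0$. Inequality (5) holds for all $x$ and $p$, so we may let them depend on the whole profile $\tau$.

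Take $0<\kappa\le1$ and $\theta=\kappa(N-1)/N$. For each $n$ with $\ell_n>0$, apply (5) with $x=\theta\ell_n$ and $p=\kappa t$, and average over $t\in(X_{n-1},X_n)$. These intervals are disjoint. The tip terms therefore sum to $\theta\int_0^X\beta(\theta t)\,dt\le T$. Concavity of $U_n$ gives
$$V\ge\theta\sum_n\Big[U_n(\ell_n)-\gamma_n\int_{X_{n-1}}^{X_n}\phi_{\theta\ell_n}(\kappa t)\,dt\Big].\tag{11}$$

*Theorem 3.* Take $\kappa=1/2$ in (11), and apply (7) and (4). ∎

*Inequality (8).* Put $c=2\ln N+5$ and $\kappa=1-c/(N-1)$, so that $\theta=1-(2\ln N+6)/N$. If $\theta\le0$, there is nothing to prove. Otherwise, $x=\theta\ell_n$ satisfies $1/(1-x)\le1+\ell_n$ and $1-Nx\ge1/N$. By (6),
$$\phi_x(\kappa t)\le(1+\ell_n)\sum_{k\ge0}(k+1)\Big(1+\frac{4k}{N+1}\Big)\kappa^kt^k+e^{-5}Nt^{N-1}.$$
For $k\ge1$,
$$(1+\ell_n)\Big(1+\frac{4k}{N+1}\Big)\kappa^k\le e^{(5-c)k/(N-1)}=N^{-2k/(N-1)}.$$
Since $N^{-2}+e^{-5}<1$, comparing coefficients gives $\phi_x(\kappa t)\le\ell_n+(1-t)^{-2}$. By (11) and (4),
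$$V\ge\theta\Big(sw^*-\sum_n\gamma_n\ell_n^2\Big)\ge\theta(1-\Gamma\mathcal H)\,sw^*\ge(\theta-\Gamma\mathcal H)\,sw^*.\qquad∎$$

*Inequality (9).* With common impatience, all users can sample from the same range of positions. We let each user reduce his rate near the end of the line. For $0<p<X$, define
$$\eta(p)=\frac{N-1}N\Big(1-(p/X)^{(N-1)/2}\Big).$$
Its average over $(0,X)$ is $\bar\eta=(N-1)^2/(N(N+1))$.

Apply (5) with $x=\eta(p)\ell_n$, average over $p$, and sum over $n$. The tip terms total $\int_0^X\eta(p)\beta(\frac{N-1}Np)\,dp\le T$. Hence
$$V\ge\bar\eta\sum_nU_n(\ell_n)-\gamma\sum_n\frac{\ell_n}X\int_0^X\eta(p)\,\phi_{\eta(p)\ell_n}(p)\,dp.$$

We have $\eta/(1-x)\le\min\{1,\eta+\ell_n\}$ and $1-Nx\ge(p/X)^{(N-1)/2}$. By (6), the integrand is at most
$$\frac{\eta(p)+\ell_n}{(1-p)^2}+\frac{8p}{(N+1)(1-p)^3}+N(N-1)(pX)^{(N-1)/2}.$$
Since $\eta$ decreases and $(1-p)^{-2}$ increases, Chebyshev's integral inequality gives $\int_0^X\eta(p)(1-p)^{-2}dp\le\bar\eta\,Q(X)$. Integrating the remaining terms yields
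$$V\ge\bar\eta\,sw^*-\gamma\Big[\frac{\mathcal HX^2}{1-X}+\frac{4X^2}{(N+1)(1-X)^2}+\frac{2N(N-1)}{N+1}X^N\Big].$$

By the AM–GM inequality,
$$(N-1)X^{(N-2)/2}\le\sum_{k=0}^{N-2}X^k\le\frac1{1-X}.$$
Thus $X^N\le X^2/((N-1)^2(1-X)^2)$. Using (4), we obtain
$$1-\frac V{sw^*}\le(1-X)\mathcal H+\frac{3N-1}{N(N+1)}+\frac4{N+1}+\frac{2N}{N^2-1}.$$
The last three terms sum to $(9N^2-8N+1)/(N(N^2-1))$, which is at most $9/N$. ∎

*Corollary 1.* Choose an optimum that is symmetric within each type and gives type $H$ at least the rate of type $L$. Then
$$\mathcal H\le\max_n\frac{\ell_n}X\le\min\Big\{\frac1{N_H},\frac1{NX}\Big\}.$$
Now apply (9). ∎

### E. Proofs of Theorem 5 and Proposition 1

*Theorem 5.* Write $k=N_H$ and $U_n(x)=(1+2\varepsilon a_n)x$. Here $a_n=1$ for type $H$ and $a_n=1-1/(2k)$ for type $L$. For small $\varepsilon$, the optimum uses only type $H$, and
$$sw^*=\max_z\,[(1+2\varepsilon)z-Q(z)]=(\sqrt{1+2\varepsilon}-1)^2\sim\varepsilon^2.$$

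Fix an equilibrium. All error constants below depend only on $N$. Equilibrium actions have nonnegative payoffs, so active users have $b\le2\varepsilon$ and $x\le2\varepsilon$ almost surely. For $x\le2\varepsilon$, expanding (1) shows that the payoff of $(b,x)$ is
$$x\big[2\varepsilon a_n-P_n(b)-x+O(\varepsilon^2)\big],\tag{12}$$
where $P_n(b)=b+\mathbb E\Lambda_{-n}(b,\infty)+\mathbb E\Lambda_{-n}[b,\infty)$.

Put $p_n=\frac12\inf_bP_n(b)$ and $y_n=(\varepsilon a_n-p_n)^+$. By (12), user $n$ can earn $y_n^2-O(\varepsilon^3)$, while a rate $x$ earns at most $y_n^2-(x-y_n)^2+O(\varepsilon^3)$. So his equilibrium rate is almost surely $y_n+O(\varepsilon^{3/2})$. Optimizing the tip at a fixed positive rate also shows that his equilibrium tips satisfy $P_n(b)\le2p_n+O(\varepsilon^2)$.

Let $j$ be a type-$H$ user and $i$ a type-$L$ user. Suppose that $j$ is active with positive probability, and let $t$ be the essential supremum of his tips when active. User $i$ can tip just above $t$, and $j$ uses tips at or just below $t$. Therefore
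$$2p_i\le t+2\,\mathbb E\Lambda_{-j}(t,\infty)\le2p_j+O(\varepsilon^2).$$
It follows that
$$y_j\le y_i+\frac\varepsilon{2k}+o(\varepsilon).\tag{13}$$
If $j$ is never active, then $y_j=o(\varepsilon)$, and (13) still holds.

Considering tip zero gives $p_j\le\sum_{l\ne j}y_l+o(\varepsilon)$. Since $y_j\ge\varepsilon-p_j$, we get $\sum_ly_l\ge\varepsilon-o(\varepsilon)$. Let $Z$ be the sum of $y_i$ over type $L$. Averaging (13) over $i$ and summing over $j$ gives
$$\varepsilon-o(\varepsilon)\le Z+\frac{kZ}{N-k}+\frac\varepsilon2.$$
Hence $Z\ge(N-k)\varepsilon/(2N)-o(\varepsilon)$.

Each unit of type-$L$ traffic is worth $\varepsilon/k$ less than a unit of type-$H$ traffic. By (3),
$$sw\le sw^*-\frac\varepsilon k\big(Z-o(\varepsilon)\big)\le sw^*-\frac{N-k}{2kN}\varepsilon^2+o(\varepsilon^2).$$
Dividing by $sw^*$ proves the theorem. ∎

*Proposition 1.* Let $b_{\max}$ be the top tip of the menu, which may be negative, and let $q$ be the tax per transaction. Fix a small $y>0$. Give every user impatience $\gamma$ and utility $U(x)=rx$, where
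$$r=b_{\max}+q+\gamma r_0,\qquad r_0=\frac{1-(N-1)y}{(1-Ny)^2}.$$

Suppose that the others each send rate $y$ at the top fee. A user's tax receipts do not depend on his action. His payoff at the top fee is concave in his rate and stationary at $y$. A lower fee saves a bounded amount per transaction but adds at least $(N-1)y$ to the waiting time. It is therefore unprofitable for large $\gamma$. Splitting does not help, because the proof of Theorem 1 is unaffected by a constant charge per transaction. So the symmetric profile is an equilibrium.

As $\gamma\to\infty$,
$$\frac{sw}\gamma\to\frac{Ny^2}{(1-Ny)^2},\qquad\frac{sw^*}\gamma\to(\sqrt{r_0}-1)^2=\frac{(N+1)^2y^2}4+O(y^3).$$
Letting $y\downarrow0$ gives the ratio $4N/(N+1)^2$. ∎
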